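# A Short Proof of the Guarantees for Joining Locally Private Data from Multiple Services

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several services can each collect perturbed tuples from a user, and an analyst can later join the reports on user id. Xu, Ding, Wang and Zhou gave a mechanism for aggregating over such joins with three guarantees: user-level local differential privacy, unbiased answers, and error polylogarithmic in the domain size. We give a short, self-contained proof of all three for the same mechanism and estimator, assuming as usual that the hash family has the collision probability of a random function. We analyze a report by comparing it with a uniformly random one, and we analyze a join by multiplying second moments. This gives one explicit error bound for every privacy budget $\epsilon$ and any number of services joined on user id. It implies the original one-to-many bound when $\epsilon=O(\sqrt{1+\tau})$, where $\tau$ is the truncation number, and in particular when $\epsilon$ is bounded. We also show that the original bound cannot hold for unrestricted $\epsilon$.

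## 1. INTRODUCTION

Under local differential privacy (LDP), data is randomized before it leaves its owner. When two services collect data from the same person, they randomize separately, although an analyst's question may concern both. For example, one service may hold a customer's age and another her purchases, and the analyst may ask for the total spending of an age group. The number of purchases must stay private too.

Xu, Ding, Wang and Zhou [11] handle this setting with $\tau$-*truncation* and *double rounding*. Their main result is the end-to-end guarantee [11, Lemmas 6–8]. Each of $n$ users has one tuple in service 1 and at most $\tau_{\max}$ tuples in service 2. A tuple has $d$ attributes, each with at most $m$ values, and a query constrains at most $d_q$ attributes per service. The result says that collection is $\epsilon$-private at the user level, that the estimate of $\mathsf{SUM}(A)$ over the join is unbiased, and that its mean squared error (MSE) is

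$$O\!\left(\frac{nd\,\tau(1+\tau)^4\log^{2(d+d_q)}m}{\epsilon^4}\;r_{\max}^2\,(A_{\min}^2+A_{\max}^2)\right),\qquad r_{\max}=\frac{\tau_{\max}}{\tau}. \tag{1}$$

No range of $\epsilon$ is stated in [11], but (1) needs one (Section 5).

**Challenge I (a chain of error bounds).** The argument in [11] starts from the analyses of local hashing [9] and of hierarchical intervals [10]. It then uses an error bound for inverting a transition matrix, adapted from [10], and carries that bound through layer sampling, attribute partitioning and rounding. Unbiasedness is a separate calculation over four rounding outcomes.

**Challenge II (dependent terms).** The errors being added are not independent. The estimates for different intervals use the same hash function, and the $\tau$ joined pairs of a user share one report from service 1. The proof sketches in [11] add these errors without treating the dependence.

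### Contributions and Proof Overview

We prove the privacy and unbiasedness claims, together with an explicit error bound, for all $\epsilon>0$. The bound implies (1) for $\epsilon=O(\sqrt{1+\tau})$. We use the standard hashing assumption (3) below and import no error bound. There are three steps.

- *One report.* If the reported hash value were uniformly random, the interval estimates would be orthogonal. The true density of the report is an affine function of one of these estimates. This gives the mean of any weighted sum of them and bounds its second moment.
- *One service.* Predicates, partitioning, rounding and truncation only determine the weights in that sum.
- *The join.* A user's estimate is a product of independent factors, one per service, so its first two moments are products. Hehir [7] used this idea for randomized bits. We apply it to the whole estimate of a service.

The same theorem contains the single-table and one-to-one bounds [11, Lemmas 4 and 5], for bounded $\epsilon$ and a fixed number of services.

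**Organization.** Section 2 describes the mechanism and proves privacy. Section 3 treats one service and Section 4 treats the join. Section 5 discusses the range of $\epsilon$ and compares the two proofs. Section 6 reviews related work.

## 2. PRELIMINARIES

### 2.1 Data Model and Queries

There are $n$ users and $K$ services, and user $u$ has a multiset $T_i^u$ of tuples in service $i$. In a *primary-key* service $|T_i^u|=1$. In a *foreign-key* service $0\le|T_i^u|\le\tau_{\max}$. Each service has $d$ attributes, and attribute $a$ takes at most $m$ values ($m\ge2$), coded as numbers in $[a_{\min},a_{\max}]$.

A query has a predicate $\mathsf C_1\wedge\dots\wedge\mathsf C_K$. Here $\mathsf C_i$ constrains at most $d_q$ attributes of service $i$: ordinal attributes to ranges and categorical attributes to single values. For $\mathsf{SUM}(A)$, put $f_i(t)=1_{\{t\in\mathsf C_i\}}\,t[A]$ in the service that holds $A$, and $f_i(t)=1_{\{t\in\mathsf C_i\}}$ in the others. For $\mathsf{COUNT}$, no service holds $A$. The answer over the join on user id is

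$$\mathbf P=\sum_{u=1}^n\prod_{i=1}^K F_i^u,\qquad F_i^u=\sum_{t\in T_i^u}f_i(t). \tag{2}$$

The data is fixed, and expectations are over the mechanism.

### 2.2 Hierarchies and Local Hashing

An ordinal attribute has a tree of intervals with fan-out $B$ and at most $L=\lceil\log_Bm\rceil+1$ layers. The root is the whole domain and the leaves are single values. A categorical attribute has just these two layers. For a tuple, a *layer* is a choice of one layer per attribute, and its *nodes* are the products of nodes from the chosen layers. Every layer partitions the domain. Nodes on different layers count as distinct.

The maximal intervals of the tree inside a range partition that range. There are at most $2B$ on each layer, because the parent of such an interval contains an endpoint of the range. Taking products, and using the root for unconstrained attributes, partitions $\mathsf C_i$ into a set $\mathcal I_i$ of at most $(2BL)^{d_q}$ nodes.

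For a budget $\eta>0$, let $g$ be the integer nearest to $e^\eta+1$, and put

$$p=\frac{e^\eta}{e^\eta+g-1},\qquad q=\frac1g .$$

Optimal local hashing [9] uses a random function $H$ into $[g]$ with

$$\Pr[H(v)=H(v')]=q\quad\text{for all }v\ne v'. \tag{3}$$

On input $x$, the randomizer HIO [10] picks a layer $\ell$ uniformly, and then picks such an $H$ on the nodes of $\ell$. Let $z$ be the node of $\ell$ containing $x$. With probability $p$ it sets $h=H(z)$, and otherwise it picks $h$ uniformly from the other $g-1$ values. It outputs $(\ell,H,h)$.

### 2.3 Collection under User-level Privacy

Fix an integer $\tau\ge1$. Put $(\tau_i,\rho_i)=(1,1)$ for a primary-key service and $(\tau_i,\rho_i)=(\tau,r_{\max})$ for a foreign-key service, and let $\eta=\epsilon/\sum_i\tau_i$. User $u$ sends $\tau_i$ reports to service $i$. Each is made as follows, with fresh randomness.

1. **Truncate.** Draw $t$ uniformly from $T_i^u$, or from the whole domain if $T_i^u$ is empty. Put $r=|T_i^u|/\tau_i$, so that $0\le r\le\rho_i$.
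2. **Partition and round.** Draw one of the $d$ attributes, $a$, uniformly. Independently round $r$ to $\tilde r\in\{0,\rho_i\}$ and $t[a]$ to $\tilde a\in\{a_{\min},a_{\max}\}$, preserving their means. Append $X=(\tilde r,\tilde a)$ to $t$ as a categorical attribute.
3. **Perturb.** Release $a$ and the output of HIO on $(t,X)$ with budget $\eta$.

In a primary-key service $\tilde r=1$, so only $\tilde a$ needs to be stored. This is the AHIO randomizer of [11]. With one service of each kind, the whole procedure is their $\mathcal R_{\mathsf{Trunc}}$. The hierarchy of service $i$, including $X$, has $N_i\le2L^d$ layers.

**Definition 1** ($\epsilon$-uLDP [11]). A mechanism is $\epsilon$-uLDP if replacing $(T_1^u,\dots,T_K^u)$ by any other admissible data changes the probability of each list of reports from $u$ by a factor of at most $e^\epsilon$.

**Lemma 2.** *The mechanism above is $\epsilon$-uLDP.*

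**Proof:** In each report, $(a,\ell,H)$ is drawn without looking at the data. Given these, every value of $h$ has probability in $[e^{-\eta}p,\,p]$, whatever the data is. There are always $\sum_i\tau_i=\epsilon/\eta$ independent reports. □

## 3. AGGREGATION WITHIN ONE SERVICE

### 3.1 Building Block: One Report

Take a hierarchy with $N$ layers and real weights $w(v)$ on its nodes. From an HIO output $(\ell,H,h)$, form

$$Y_w=N\sum_{v\in\ell}w(v)\,\phi_v,\qquad\text{where}\quad\phi_v=\frac{1_{\{H(v)=h\}}-q}{p-q}.$$

**Lemma 3.** *Under (3), for every input $x$,*

$$\mathbf E[Y_w]=\sum_{v\ni x}w(v),\qquad \mathbf E[Y_w^2]\le5(1+1/\eta)^2\,N\sum_vw(v)^2 .$$

**Proof:** Fix $\ell$, let $z$ be its node containing $x$, and put $\Phi=\sum_{v\in\ell}w(v)\phi_v$. Let $\mathbf E_0$ denote expectation when $h$ is instead uniform on $[g]$ and independent of $H$. The events $\{H(v)=h\}$ then have probability $q$, and by (3) they are pairwise independent. Hence

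$$\mathbf E_0[\phi_v]=0,\qquad\mathbf E_0[\phi_v\phi_{v'}]=\sigma^2\,1_{\{v=v'\}},\qquad\text{where}\quad\sigma^2=\frac{q(1-q)}{(p-q)^2}.$$

Relative to this law, the true law of $(H,h)$ has density $p/q$ when $H(z)=h$ and $(1-p)/(1-q)$ otherwise. That density equals $1+\phi_z/\sigma^2$ and is at most $p/q$. Therefore

$$\mathbf E[\Phi\mid\ell]=\mathbf E_0\big[(1+\phi_z/\sigma^2)\,\Phi\big]=w(z),\qquad
\mathbf E[\Phi^2\mid\ell]\le\frac pq\,\mathbf E_0[\Phi^2]=\frac{p\sigma^2}{q}\sum_{v\in\ell}w(v)^2. \tag{4}$$

Multiply these by $N$ and $N^2$, respectively, and average over the $N$ layers.

For the constant, note that $p-q=p(1-q)(1-e^{-\eta})$. Also $2\le g\le e^\eta+3/2$ gives $q\le1/2$ and $p\ge2/5$. Thus

$$\frac{p\sigma^2}{q}=\frac1{p(1-q)}\Big(1+\frac1{e^\eta-1}\Big)^2\le5(1+1/\eta)^2.\qquad\square$$

### 3.2 Rounding and Truncation as Weights

For a report to service $i$ with released attribute $a$, use the weights below. Here $I$ ranges over $\mathcal I_i$, the pair $(b,c)$ ranges over the values of $X$, and $*$ is the root for $X$. All other weights are zero. The last column defines a constant $W_i$.

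| Service $i$ | Weights | $W_i$ |
|---|---|---|
| holds $A$ | $w(I\times\{(b,c)\})=d\,1_{\{a=A\}}\,bc$ | $d\rho_i^2(A_{\min}^2+A_{\max}^2)$ |
| any other foreign-key service | $w(I\times\{(b,c)\})=b$ | $2\rho_i^2$ |
| any other primary-key service | $w(I\times *)=1$ | $1$ |

Let $S_i^u$ be the sum of $Y_w$ over the $\tau_i$ reports from user $u$ to service $i$, and put

$$V=5(1+1/\eta)^2\max_iN_i|\mathcal I_i|\ \le\ 10(1+1/\eta)^2(2B)^{d_q}L^{d+d_q}.$$

**Lemma 4.** *Given the tuples $t_1,\dots,t_{\tau_i}$ drawn in step 1, $S_i^u$ has mean $r\sum_jf_i(t_j)$ and second moment at most $\tau_i(V+\tau_i-1)W_i$. Unconditionally, it has mean $F_i^u$ and obeys the same second-moment bound.*

**Proof:** Condition on the tuples. The summands $Y_1,\dots,Y_{\tau_i}$ of $S_i^u$ are independent. Apply Lemma 3 to $Y_j$ with $a$ and $X$ fixed, and then average over $a$ and $X$.

Since $\mathcal I_i$ partitions $\mathsf C_i$, the mean given by Lemma 3 is $1_{\{t_j\in\mathsf C_i\}}\tilde r$, multiplied by $d\,1_{\{a=A\}}\tilde a$ if the service holds $A$. This averages to $rf_i(t_j)$, whose square is at most $W_i$.

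The only nonzero value of $b$ is $\rho_i$, and $\Pr[a=A]=1/d$. So $\sum_vw(v)^2$ averages to at most $|\mathcal I_i|W_i$, and $\mathbf E[Y_j^2]\le VW_i$.

The expansion of $(S_i^u)^2$ thus has $\tau_i$ terms of mean at most $VW_i$ and $\tau_i(\tau_i-1)$ terms of mean at most $W_i$.

Finally, average over the tuples. Each $rf_i(t_j)$ has mean $F_i^u/\tau_i$. This includes the case of empty $T_i^u$, where $r=0$. □

## 4. AGGREGATION ACROSS SERVICES

### 4.1 The Estimator as a Product

The estimator of [11] can be written as

$$\bar{\mathbf P}=\sum_{u=1}^n\prod_{i=1}^KS_i^u. \tag{5}$$

It is defined there by *state inversion*, and we check that the two forms agree. This check is not used in the analysis of (5).

Take one report per service and nodes $v_1,\dots,v_K$ on their layers. State inversion encodes the observed bits $1_{\{H_i(v_i)=h_i\}}$ as a unit vector $\mathbf f'$ of length $2^K$. It returns $(\mathbf M^{-1}\mathbf f')[1\dots1]$, where $\mathbf M$ is the transition matrix from true membership bits to observed bits. By (4) and independence,

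$$\mathbf M=\begin{pmatrix}1-q&1-p\\q&p\end{pmatrix}^{\otimes K}.$$

The inverse of each factor has last row $(-q,\,1-q)/(p-q)$, so the returned value is $\prod_i\phi_{v_i}$.

The estimator of [11] scales this value by the number of joint layers, $\prod_iN_i$. It also multiplies by the rounding values and, for $\mathsf{SUM}$, by $d\,1_{\{a=A\}}$. These last factors are the product of our weights. It then sums over the nodes, the rounding values and the joined reports of each user. By distributivity, the total is (5).

### 4.2 The Main Theorem

**Theorem 5.** *Assume (3). For every $\epsilon>0$ and all integers $K,\tau\ge1$, the mechanism of Section 2.3 is $\epsilon$-uLDP. For every dataset and query of Section 2.1,*

$$\mathbf E[\bar{\mathbf P}]=\mathbf P,\qquad\mathrm{MSE}(\bar{\mathbf P})\le n\prod_{i=1}^K\tau_i\,(V+\tau_i-1)\,W_i. \tag{6}$$

*Both claims in (6) also hold conditionally on the tuples drawn in step 1, with $\mathbf P$ replaced by the $r$-weighted answer on those tuples.*

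**Proof:** Privacy is Lemma 2. The variables $S_i^u$ are independent, so

$$\mathbf E[\bar{\mathbf P}]=\sum_u\prod_i\mathbf E[S_i^u],\qquad
\mathbf{Var}[\bar{\mathbf P}]=\sum_u\mathbf{Var}\Big[\prod_iS_i^u\Big]\le\sum_u\prod_i\mathbf E[(S_i^u)^2].$$

Now apply Lemma 4 and compare with (2). The $S_i^u$ remain independent given the drawn tuples, so the conditional claims follow in the same way. □

The conditional form covers the query $\mathsf{SUM}(r\cdot A)$ on the truncated tables, which is how [11, Lemmas 7 and 8] phrase the result.

To recover the bounds in their original notation, we follow [11] in writing $N_i=O(\log^dm)$ and $|\mathcal I_i|=O(\log^{d_q}m)$. No other hidden constant depends on $B$, $d$ or $d_q$.

**Corollary 6.** *Assume (3).*

*(a) For $\mathsf{SUM}(A)$ over one primary-key and one foreign-key service, with $A$ in either service, (1) holds whenever $\epsilon=O(\sqrt{1+\tau})$.*

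*(b) For $\mathsf{COUNT}$ over a fixed number $K$ of primary-key services and $\epsilon=O(1)$, the MSE is $O\big(n(K/\epsilon)^{2K}\log^{K(d+d_q)}m\big)$.*

*(c) For $\mathsf{SUM}(A)$ over a single primary-key service and $\epsilon=O(1)$, the MSE is $O\big(nd(A_{\min}^2+A_{\max}^2)\,\epsilon^{-2}\log^{d+d_q}m\big)$.*

**Proof:** In (a), the bound (6) is at most

$$2nd\,\tau\,(V+\tau)^2\,r_{\max}^2(A_{\min}^2+A_{\max}^2).$$

Here $\eta=\epsilon/(1+\tau)$, so the hypothesis says $1+\tau=O(\eta^{-2})$. Hence $V+\tau=O(\eta^{-2}\log^{d+d_q}m)$, which gives (1).

In (b), the bound (6) is $nV^K$ with $\eta=\epsilon/K$. In (c), it is $nVd(A_{\min}^2+A_{\max}^2)$ with $\eta=\epsilon$. □

The weights in (b) ignore $X$, so the proof also applies when step 2 is omitted. That variant is the HIO-JOIN frequency oracle of [11].

## 5. DISCUSSION

### 5.1 The Range of the Privacy Budget

Theorem 5 holds for every $\epsilon$, but (1) does not. Consider Corollary 6(a) with $A$ in the foreign-key service, and let $Z=S_1^uS_2^u$. With probability $1/2$, the primary-key report picks the leaf layer for $X$, and then $Z=0$. Cauchy–Schwarz gives $\mathbf E[Z]^2\le\mathbf E[Z^2]/2$, so $\mathbf{Var}[Z]\ge\mathbf E[Z]^2$. Therefore

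$$\mathrm{MSE}(\bar{\mathbf P})\ge\sum_u(F_1^uF_2^u)^2\quad\text{for every }\epsilon,$$

whereas (1) tends to zero as $\epsilon\to\infty$.

### 5.2 Comparison with the Original Argument

Equation (4) replaces the imported analyses of local hashing and HIO. A direct expansion of $\mathbf E[\Phi^2]$ would involve the joint law of three hash values, $H(v)$, $H(v')$ and $H(z)$. Bounding the density first leaves only pairs, whose cross terms vanish.

We work with second moments until the final sum over users. Layer sampling, partitioning, rounding and truncation are then plain averages, and none needs its own variance calculation. No error is propagated through a matrix inverse, and the four rounding outcomes are not treated separately.

Summing within a service before multiplying also handles the shared report. Two joined pairs of user $u$ have covariance $\mathbf{Var}[S_1^u]\,(F_2^u/\tau)^2$, which the sketch of [11, Lemma 8] leaves out. The term $\tau_i-1$ in (6) accounts for it.

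The alternative encoding EHIO and the range consistency optimization of [11] are not part of the end-to-end guarantee, and we do not analyze them.

## 6. RELATED WORK

**Mechanisms.** The privacy definition, truncation, double rounding and the estimator are due to Xu et al. [11]. They build on local hashing [9], on HIO and state inversion [10], and on stochastic rounding as used in [5]. We know of no other proof of their one-to-many guarantee.

**Joint estimation in LDP.** Vinterbo [8] describes the transition matrix of independently randomized bits, and its inverse, as Kronecker products. Hehir [7] replaces the inversion by a product of debiased bits and obtains its variance by multiplying second moments. This is the closest precedent for Section 4. Amorino and Gloter [2] estimate joint moments from separately privatized coordinates. Carette [4] computes covariances of joint frequency estimators for pure LDP protocols, assuming independent indicators and leaving aside the dependence within a local-hashing report.

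**Techniques.** Cancelling cross terms by limited independence is standard in sketching [1]. Comparing a private report with an input-independent distribution is also familiar, for example from the one-bit transformation of Bassily and Smith [3]. Lemma 3 combines these two ideas. Describing a query by weights on a fixed set of measurements is the viewpoint of factorization mechanisms [6].

## 7. CONCLUSION

The accuracy of $\tau$-truncation with double rounding follows from one orthogonality calculation and the independence of the reports. Under the standard hashing assumption, this gives a single explicit bound for single-table, one-to-one and one-to-many aggregation on user id, at every privacy budget.

## 8. REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *STOC*, 1996.

[2] C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416, 2023.

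[3] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[4] T. Carette. A normal approximation for joint frequency estimatation under local differential privacy. arXiv:2205.11121, 2022.

[5] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, 2013.

[6] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. arXiv:1911.08339, 2019.

[7] J. Hehir. Easier estimation of extremes under randomized response. arXiv:2306.09394, 2023.

[8] S. A. Vinterbo. A simple algorithm for estimating distribution parameters from $n$-dimensional randomized binary responses. In *ISC*, 2018.

[9] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *USENIX Security*, 2017.

[10] T. Wang, B. Ding, J. Zhou, C. Hong, Z. Huang, N. Li, and S. Jha. Answering multi-dimensional analytical queries under local differential privacy. In *SIGMOD*, 2019.

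[11] M. Xu, B. Ding, T. Wang, and J. Zhou. Collecting and analyzing data jointly from multiple services under local differential privacy. *PVLDB*, 13, 2020.
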